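# Matching the Best Network via Tempered Proximal Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Amortized Proximal Optimization (APO) assumes an oracle that minimizes a proximal objective exactly over the outputs of a neural network. This oracle is global, but its known guarantees are local. We ask how many of its answers must be averaged to match the best network of an arbitrary architecture, to arbitrary accuracy. For cross-entropy with a fixed number of classes and logits spanning at most $B$, the answer is $(1/x_*+o(1))B\approx0.796B$, where $e^{x_*}=1+2x_*$. An explicit algorithm attains this size with global linear convergence, and smaller ensembles require exponentially many oracle calls. With the Euclidean proximal term, the required size is at least $\cosh^2(B/2)$. We also determine the best attainable excess loss for every convex loss and every ensemble size. For a single network, one well-chosen call has essentially the same worst-case guarantee as exponentially many.

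## 1 Introduction

Many neural network optimizers approximate a proximal step, which reduces the loss while limiting the change in the predictions. The APO paper (Anonymous) tunes hyperparameters toward such a step. It supports this choice by analyzing an oracle that solves the proximal problem exactly. A Euclidean proximal term gives convergence to a stationary point when the output manifold has bounded curvature. A Hessian-weighted term gives locally quadratic convergence when the network can represent the unconstrained minimizer of a strongly convex loss.

Neither result says that the oracle finds a good network. Stationary points can be poor, and cross-entropy has no unconstrained minimizer. Yet each call solves a nonconvex least-squares problem globally, so one might expect enough calls to minimize any convex loss.

In this paper, we show that this expectation fails for one network and holds for a small average of networks. For models with a linear output layer, an average of $m$ networks is a network $m$ times as wide. Our question is therefore how much extra width turns the proximal oracle into a global method.

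Existing arguments give ensembles that grow with the accuracy, or at least linearly with the condition number $\kappa$ of the loss. For cross-entropy, $\kappa$ is exponential in the logit range $B$. We introduce Tempered Proximal Ensembles (TPE), which reach excess loss $\varepsilon$ with $O(B)$ networks and $O(B\log(B/\varepsilon))$ calls. These bounds do not depend on the architecture, the number of examples, or the number of classes.

We then characterize what any algorithm can do with the oracle. The answer is a comparison between two probability distributions through their first two moments. It shows that the ensemble size of TPE is asymptotically optimal, including its constant, and that the two proximal terms of the APO paper differ exponentially in the width they require.

## 2 Tempered Proximal Ensembles

Let $\mathbf Z=(z_1,\dots,z_N)$ collect the outputs of a network on $N$ training examples. Each output lies in a compact convex set $K\subset\mathbb R^d$. The outputs attainable by the architecture form a nonempty compact set $\mathcal M\subset K^N$, about which we assume nothing else. For a continuous convex loss $\ell$, write

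$$\mathcal L(\mathbf Z)=\frac1N\sum_{i=1}^N\ell(z_i),\qquad \mathcal L^*=\min_{\mathbf Z\in\mathcal M}\mathcal L(\mathbf Z).$$

Let $\mathcal C$ be the cone of convex polynomials of degree at most two. A *call* submits $q_1,\dots,q_N\in\mathcal C$ and receives an *answer*

$$\mathbf Z\in\operatorname*{arg\,min}_{\mathbf Z\in\mathcal M}\ \frac1N\sum_{i=1}^Nq_i(z_i),\tag{1}$$

with ties broken arbitrarily. A call is *Euclidean* if all the $q_i$ have the same Hessian $2\lambda I$. The projected gradient step of the APO paper is a Euclidean call, and its proximal Newton step is a general one.

An algorithm knows $\ell$, $K$ and $N$, but sees $\mathcal M$ only through answers. An initial network counts as an answer to the zero call. An *$m$-ensemble* is a convex combination of at most $m$ answers.

Our main example is cross-entropy with $d\ge2$ classes:

$$\ell(z)=A(z)-z_t,\qquad A(z)=\log\sum_{a=1}^de^{z_a}.$$

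The label $t$ may vary between examples. We suppress it, since permuting each example's classes makes all labels equal. We assume that, for some $B>0$, every output satisfies

$$\max_az_a-\min_az_a\le B.\tag{A1}$$

Adding a constant to an example's logits changes no prediction, so we take $K$ to be the vectors that satisfy A1 and sum to zero.

### 2.1 Motivation for tempering

Let $\bar z$ be the average of $m$ independent copies of a random logit vector $z$. Jensen's inequality and independence give

$$\mathbb E A(\bar z)\le\log\sum_a\big(\mathbb E e^{z_a/m}\big)^m=A(y),\qquad y_a=m\log\mathbb E e^{z_a/m}.\tag{2}$$

We call $y$ the *tempered mean*. Unlike the ordinary mean, it accounts for the cost of keeping only $m$ samples. TPE centers each proximal step at the tempered mean of the earlier answers.

### 2.2 The algorithm

Given a center $y$ with $p=\operatorname{softmax}(y)$, and weights $\lambda_a>0$, define

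$$q_y(z)=\ell(y)+\langle\nabla\ell(y),z-y\rangle+\min_{c\in\mathbb R}\sum_ap_a\lambda_a(z_a-y_a-c)^2.\tag{3}$$

This is a convex quadratic in $z$, unchanged by adding a constant to $z$. Let $x_*=1.2564\ldots$ be the positive root of $e^x=1+2x$, and put $\hat B=B+\log d+2$. We use two choices of weights, each with a threshold $m_0$:

$$\begin{aligned}\text{Newton:}&\quad\lambda_a=\frac1{2B+2},& m_0&=2B+1;\\ \text{reweighted:}&\quad\lambda_a=\frac1{\hat B+\log p_a},& m_0&=\hat B/x_*.\end{aligned}\tag{4}$$

For constant weights $\lambda$, the last term of Eq. 3 equals $\lambda(z-y)^\top\nabla^2\ell(y)(z-y)$. The first choice is thus the Hessian-weighted objective of the APO paper, taken at a different center.

**Algorithm 1: Tempered Proximal Ensembles**

**Input:** $\mathbf Z_0\in\mathcal M$, an integer $m>m_0$, and a number of calls $T$.

1. Set $\gamma=\frac15\big(\frac1{m_0}-\frac1m\big)$ and $y_i=z_{0,i}$. Fill $m$ slots with $\mathbf Z_0$.
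2. For $k=1,\dots,T$:
   - Call the oracle with $q_{y_1},\dots,q_{y_N}$ to obtain $\mathbf Z_k$.
   - For each example, set $\tilde z_{k,i}=z_{k,i}-c\mathbf 1$, where $c$ attains the minimum in Eq. 3.
   - Update $y_i\leftarrow m\log\big((1-\gamma)e^{y_i/m}+\gamma e^{\tilde z_{k,i}/m}\big)$, coordinatewise.
   - Overwrite each slot with $\mathbf Z_k$, independently with probability $\gamma$.
3. **Return** the average $\bar{\mathbf Z}$ of the slots.

The algorithm stores $m$ networks and one table of logits. Its calls and their answers do not depend on the coin flips.

## 3 Analysis of the Proximal Oracle

We first analyze TPE, and then bound what any algorithm can achieve. Proofs are in the appendices.

### 3.1 Global linear convergence

**Theorem 1.** *Consider cross-entropy under A1. For either choice in Eq. 4, every $\mathcal M$, and every integer $m>m_0$, Algorithm 1 satisfies*

$$\mathbb E\mathcal L(\bar{\mathbf Z})-\mathcal L^*\le(1-\gamma)^T\big(\mathcal L(\mathbf Z_0)-\mathcal L^*\big)\le2B(1-\gamma)^T.$$

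For example, $m=\lceil2m_0\rceil$ gives excess loss at most $\varepsilon$ once $T\ge10m_0\log(2B/\varepsilon)$. The theorem needs no smoothness of $\mathcal M$, no interpolation assumption, and no condition on the initial network.

### 3.2 Arbitrary losses and algorithms

For distributions $P,Q$ on $K$, write $Q\preceq P$ if they have the same mean and $\operatorname{Cov}P-\operatorname{Cov}Q$ is positive semidefinite. Equivalently, $\mathbb E_Qq\le\mathbb E_Pq$ for all $q\in\mathcal C$. With $X_1,\dots,X_m$ drawn independently from $Q$, define

$$U_m(Q)=\mathbb E\,\ell\Big(\frac{X_1+\dots+X_m}m\Big),\qquad\Delta_m=\sup_{Q\preceq P}\big[U_m(Q)-\mathbb E_P\ell\big].\tag{5}$$

Point masses show that $\Delta_m\ge0$. Every call rates outputs drawn from $Q$ at least as well, in expectation, as outputs drawn from $P$. The next theorem says that this is the only obstruction to global optimization.

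**Theorem 2.** *Fix $\ell$, $K$, $m$ and $\varepsilon>0$.*

*(i) There is an algorithm, with a number of calls independent of $N$ and $\mathcal M$, that finds an $m$-ensemble of loss at most $\mathcal L^*+\Delta_m+\varepsilon$.*

*(ii) There are $c>0$ and an integer $N_0$ such that the following holds for all large multiples $N$ of $N_0$. For every randomized algorithm making at most $e^{cN}$ calls, there are a set $\mathcal M$ and an oracle for it such that, with probability at least $1-e^{-cN}$, every $m$-ensemble has loss at least $\mathcal L^*+\Delta_m-\varepsilon$.*

The set in (ii) is the image of a continuous parameterization, as in the APO paper. The bound covers every schedule for $\lambda$, as well as momentum and restarts.

**Corollary 1.** *For a single network,*

$$\Delta_1=\inf_{q\in\mathcal C}\Big[\max_K(\ell-q)-\min_K(\ell-q)\Big],$$

*and excess loss at most $\Delta_1+\varepsilon$ is attained with one call.*

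In particular, $\Delta_1>0$ unless $\ell$ is quadratic on $K$. Without averaging, subexponentially many calls give no better worst-case guarantee than one call with the best quadratic approximation of the loss.

### 3.3 The optimal ensemble size for cross-entropy

Let $m^*(B,d)$ be the least $m$ with $\Delta_m=0$ for cross-entropy under A1. By Theorem 2, this is the least size at which every accuracy can be reached with subexponentially many calls.

**Theorem 3.** *(i) For every fixed $d\ge2$,*

$$\lim_{B\to\infty}\frac{m^*(B,d)}B=\frac1{x_*}=0.7959\ldots$$

*(ii) If only Euclidean calls are allowed and $m<\cosh^2(B/2)$, the conclusion of Theorem 2(ii) holds with a positive constant in place of $\Delta_m-\varepsilon$.*

In the APO paper, Hessian weighting improves the local rate of convergence. Theorem 3 shows that it also reduces the width needed for a global guarantee from exponential to linear in $B$.

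## 4 Related Work

The oracle comes from the APO paper. Bae et al. (2022) develop the practical method further and identify the preconditioners favored by its meta-objective.

Maurey's sampling argument and greedy approximation give ensembles of size $O(1/\varepsilon)$ for smooth losses (Barron, 1993; Zhang, 2003). These compete with the whole convex hull, a stronger benchmark than ours. Against a sparse comparator, strong convexity gives a size increase of $O(\kappa\log(1/\varepsilon))$ or $O(\kappa^2)$ (Shalev-Shwartz et al., 2010). Axiotis & Sviridenko (2022) obtain $O(\kappa)$ for sparse vectors and $O(\kappa+\log(1/\varepsilon))$ for low-rank matrices. Lin et al. (2026) study the computational barrier at linear dependence on $\kappa$.

The closest algorithm to ours is that of Allen-Zhu et al. (2017), which averages Euclidean proximal steps over low-rank matrices. When the convex problem has a low-rank optimum, it converges linearly with a rank increase of $O(\kappa\log\kappa)$. Garber (2026) gives complexity bounds for related oracles. For cross-entropy, $\kappa\ge\cosh^2(B/2)$, so our ensemble size is $O(\log\kappa)$. This gain depends on the stronger, weighted oracle, and we make no claim about the cost of implementing it.

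LogitBoost fits the logistic loss by weighted least squares, adding models at every iteration (Friedman et al., 2000). Hessian comparison inequalities (Bach, 2010) give global linear convergence of Newton methods on convex domains (Karimireddy et al., 2018). Axiotis & Sviridenko (2023) obtain sparsity bounds for logistic regression that are polynomial in the size of the comparator but grow with the accuracy. To our knowledge, neither an accuracy-independent $O(B)$ bound nor the characterization in Theorem 2 was known.

Our proofs use several established ideas. Eq. 2 is a pessimistic estimator, as in oblivious rounding (Young, 1995). Lemma 1 is a Hessian comparison in the style of Bach (2010), and Lemma 2 uses the monotonicity argument of Bennett (1962). Theorem 2(i) plays multiplicative weights against a best response (Freund & Schapire, 1999). The lower bound is similar in spirit to symmetry-gap constructions (Vondrák, 2013).

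## 5 Examples

We evaluate the bounds in two cases. These are consequences of the theorems; we ran no experiments.

### 5.1 Ten classes

| Logit range $B$ | Euclidean: necessary | Newton: sufficient | Reweighted: sufficient |
|---|---|---|---|
| 5 | 38 | 12 | 8 |
| 10 | 5,508 | 22 | 12 |
| 20 | more than $10^8$ | 42 | 20 |

Table 1: Ensemble sizes for matching the best network to arbitrary accuracy, from Theorems 1 and 3.

### 5.2 A single binary classifier

Write the binary loss as $\ell(s)=\log(1+e^{-s})$ for $|s|\le B$. It exceeds $(|s|-s)/2$ by an amount in $[0,\log2]$. Taking $q(s)=s^2/(2B)-s/2$ in Corollary 1 gives $\Delta_1\le B/8+\log2$.

Conversely, let $Q$ be uniform on $\pm B/2$, and let $P$ put masses $\frac18,\frac34,\frac18$ on $-B,0,B$. Their first two moments agree, and Eq. 5 gives $\Delta_1\ge B/8-\log2$. So the worst-case excess loss is about $B/8$ with one network, and zero with about $0.8B$ networks.

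## 6 Conclusions

We determined the global guarantee of the proximal oracle for every convex loss and ensemble size. For cross-entropy, about $0.796B$ networks are necessary and sufficient, and tempered proximal steps find them at a linear rate. These results concern the training loss and an exact oracle for the base architecture. The lower bounds treat that architecture as a black box. They leave open whether a particular architecture, or an oracle for the widened network, permits smaller ensembles.

## References

Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. arXiv:1708.02105, 2017.

Anonymous. Online hyperparameter adaptation via amortized proximal optimization. Manuscript submitted for double-blind review.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274, 2022.

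K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. *ICML*, 2023.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

J. Bae, P. Vicol, J. Z. HaoChen, and R. Grosse. Amortized proximal optimization. arXiv:2203.00089, 2022.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 1962.

Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 2000.

D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

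S. P. Karimireddy, S. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

N. Young. Randomized rounding without solving the linear program. *SODA*, 1995.

T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Transactions on Information Theory*, 2003.

## A Proof of Theorem 1

We use two increasing functions on $\mathbb R$:

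$$\psi(x)=\frac{e^x-1}x=\int_0^1e^{\tau x}d\tau,\qquad\varphi(x)=\frac{e^x-1-x}{x^2}=\int_0^1(1-\tau)e^{\tau x}d\tau.$$

The function $\psi$ is log-convex with $\psi(0)=1$, so $\psi(x)\psi(x')\le\psi(x+x')$ for $x,x'\ge0$. Also,

$$\psi(x)\le\frac1{1-x/2}\quad(0\le x<2),\qquad\varphi(-x)\ge\frac1{x+2}\quad(x\ge0).\tag{6}$$

The first inequality follows by comparing power series. The second rearranges to $(2+x)e^{-x}\ge2-x$, which follows from the first for $x<2$ and is trivial otherwise.

**Lemma 1.** *If $y$ and $z$ satisfy A1, then the weights in Eq. 4 are positive and $q_y(z)\le\ell(z)$.*

*Proof.* Let $p$ and $p'$ be the softmax vectors of $y$ and $z$, and put $w_a=\log(p'_a/p_a)$. Then $w=z-y-(A(z)-A(y))\mathbf 1$ and $\sum_ap_ae^{w_a}=1$. Hence

$$\ell(z)-\ell(y)-\langle\nabla\ell(y),z-y\rangle=-\sum_ap_aw_a=\sum_ap_a\varphi(w_a)w_a^2.$$

It suffices to show $\varphi(w_a)\ge\lambda_a>0$.

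The coordinates of $w$ span at most $2B$, and the largest is nonnegative. So $w_a\ge-2B$, and Eq. 6 handles the Newton weights.

For the other weights, A1 gives $p_a,p'_a\ge e^{-B}/d$. Thus $x=B+\log d+\log p_a$ is nonnegative and $w_a\ge-x$. Since $\lambda_a=1/(x+2)$, Eq. 6 applies again. ∎

**Lemma 2.** *Let $y$ and $z$ satisfy A1, let $c$ attain the minimum in Eq. 3, and put $v=z-y-c\mathbf 1$. Define $f(x)=(1-\gamma+\gamma e^{x/m})^m$. Then, for every class $a$,*

$$f(v_a)\le1+\gamma v_a+\gamma\lambda_av_a^2.$$

*Proof.* We first find $r>0$ such that

$$v_a\le r,\qquad\psi(r/m_0)\le\min\{5,\ 1+\lambda_ar\}.\tag{7}$$

Since $c$ is a weighted average of the coordinates of $z-y$, the number $v_a$ is a weighted average over $b$ of $(z_a-z_b)+(y_b-y_a)$.

For the Newton weights, take $r=2B$. Then $v_a\le r$, and Eq. 6 gives

$$\psi\Big(\frac{2B}{2B+1}\Big)\le\frac{2B+1}{B+1}=1+\lambda_ar<2.$$

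For the reweighted choice, put $\sigma=-\log p_a/\hat B\in[0,1)$ and $r=(1+\sigma)\hat B$. Because $y_b-y_a\le-\log p_a$, we have $v_a\le B-\log p_a\le r$. Now $\psi(x_*)=2$ and $\psi(2x_*)=2(1+x_*)$, so log-convexity gives

$$\psi(r/m_0)=\psi((1+\sigma)x_*)\le2(1+x_*)^\sigma.$$

This is less than $5$. As $1+x_*<e$, it is also at most $2e^\sigma\le2/(1-\sigma)=1+\lambda_ar$. This proves Eq. 7.

Next, $1+x\le e^x$ gives $f(r)\le\exp(\gamma r\psi(r/m))$. Using $\psi(r/m)\le5$ and $1/m+5\gamma=1/m_0$, we get

$$f(r)-1\le\gamma r\,\psi(r/m)\,\psi(5\gamma r)\le\gamma r\,\psi(r/m_0)\le\gamma r+\gamma\lambda_ar^2.$$

Finally, $f(x)=\mathbb Ee^{\beta x}$, where $m\beta$ is binomial with parameters $m$ and $\gamma$. Therefore

$$f(x)-1-\gamma x=x^2\,\mathbb E[\beta^2\varphi(\beta x)].$$

The expectation is nondecreasing in $x$ and is at most $\gamma\lambda_a$ at $x=r$. The same bound holds at $x=v_a$. ∎

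*Proof of Theorem 1.* Fix an example and drop its index. Let $y_k$ be its center after $k$ calls, and put $\tilde z_0=z_0$. Every center satisfies A1, because the inequalities $e^{y_a/m}\le e^{B/m}e^{y_b/m}$ are preserved by the update.

After $k$ calls, the indices of the answers held in the slots are independent with a common law $\nu_k$, where $\nu_0=\delta_0$ and $\nu_{k+1}=(1-\gamma)\nu_k+\gamma\delta_{k+1}$. By induction, $e^{y_k/m}=\mathbb E_{s\sim\nu_k}e^{\tilde z_s/m}$. Define

$$\Phi_k=A(y_k)-\mathbb E_{s\sim\nu_k}(\tilde z_s)_t.$$

Replacing each $z_s$ by $\tilde z_s$ does not change the loss of an average. By Eq. 2, the expected loss of the ensemble on this example is therefore at most $\Phi_k$.

Put $p=\operatorname{softmax}(y_k)$ and $v=\tilde z_{k+1}-y_k$. Lemma 2 and $\log x\le x-1$ give

$$A(y_{k+1})-A(y_k)=\log\sum_ap_af(v_a)\le\gamma\sum_ap_a(v_a+\lambda_av_a^2).$$

By shift invariance,

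$$q_{y_k}(z_{k+1})=A(y_k)-(\tilde z_{k+1})_t+\sum_ap_a(v_a+\lambda_av_a^2).$$

Together these yield

$$\Phi_{k+1}\le(1-\gamma)\Phi_k+\gamma\,q_{y_k}(z_{k+1}).$$

Now average over examples. By Lemma 1, the objective of the call is at most $\mathcal L$ throughout $\mathcal M$, so its minimum is at most $\mathcal L^*$. The average potential thus satisfies

$$\bar\Phi_{k+1}-\mathcal L^*\le(1-\gamma)(\bar\Phi_k-\mathcal L^*),\qquad\bar\Phi_0=\mathcal L(\mathbf Z_0).$$

This proves the first inequality. The second holds because $\ell(z)=\log\sum_ae^{z_a-z_t}$ varies by at most $2B$ under A1. ∎

## B Proof of Theorem 2

### B.1 The upper bound

We use the following case of the minimax theorem (Sion, 1958). If a function on a product of two convex sets, one of them compact, is affine and continuous in each argument, then its infimum and supremum may be exchanged. Distributions on $K$ carry the weak topology, in which they form a compact set.

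*Proof of (i).* For every $Q$,

$$\begin{aligned}U_m(Q)-\Delta_m&\le\inf_{P\succeq Q}\mathbb E_P\ell=\inf_P\sup_{q\in\mathcal C}\big[\mathbb E_P(\ell-q)+\mathbb E_Qq\big]\\&=\sup_{q\in\mathcal C}\big[\min_K(\ell-q)+\mathbb E_Qq\big]=\sup\{\mathbb E_Qq:\ q\in\mathcal C,\ q\le\ell\text{ on }K\}.\end{aligned}$$

Both $U_m(Q)$ and $\mathbb E_Qq$ are continuous in $Q$. By compactness, there is a finite set $F\subset\mathcal C$ of minorants of $\ell$ such that

$$\max_{q\in F}\mathbb E_Qq\ge U_m(Q)-\Delta_m-\varepsilon/2\quad\text{for all }Q.\tag{8}$$

For each example $i$, run multiplicative weights on $F$. In round $k$, submit the current mixture $q_{k,i}$, receive $z_{k,i}$, and give each $q\in F$ the payoff $q(z_{k,i})$. On every sequence of uniformly bounded payoffs, this method's average payoff is within $O(\sqrt{\log|F|/T})$ of that of the best fixed element (Freund & Schapire, 1999). So for some $T$ independent of $N$ and $\mathcal M$,

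$$\frac1T\sum_kq_{k,i}(z_{k,i})\ge\max_{q\in F}\mathbb E_{Q_i}q-\varepsilon/2,$$

where $Q_i$ is the empirical distribution of $z_{1,i},\dots,z_{T,i}$.

Each call minorizes $\mathcal L$, so $\frac1N\sum_iq_{k,i}(z_{k,i})\le\mathcal L^*$. With Eq. 8, this gives

$$\frac1N\sum_iU_m(Q_i)\le\mathcal L^*+\Delta_m+\varepsilon.$$

The left side is the expected loss of the average of $m$ independent, uniformly chosen answers. Return the best such average. ∎

*Proof of Corollary 1.* By the same minimax theorem,

$$\Delta_1=\sup_{P,Q}\inf_{q\in\mathcal C}\big[\mathbb E_Q(\ell-q)-\mathbb E_P(\ell-q)\big]=\inf_{q\in\mathcal C}\big[\max_K(\ell-q)-\min_K(\ell-q)\big].$$

Submit one $q$ for all examples. The answer has average $q$-value at most $\mathcal L^*-\min_K(\ell-q)$, and its loss exceeds that value by at most $\max_K(\ell-q)$. ∎

### B.2 The lower bound

We state the construction for groups of $g$ examples, so that it also covers Euclidean calls. Extend $\ell$ to $K^g$ by averaging over the group, and define $U_m$ accordingly.

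**Lemma 3.** *Fix a family of allowed calls and distributions $P,Q$ on $K^g$. Suppose $\mathbb E_Qq\le\mathbb E_Pq$ whenever $q$ is the sum of the terms of an allowed call on $g$ examples. Then, for these calls, Theorem 2(ii) holds with $U_m(Q)-\mathbb E_P\ell$ in place of $\Delta_m$.*

*Proof.* We hide a point drawn from $P$ among decoys built from $Q$.

**Codewords.** Represent $Q$ as the law of a measurable map $X:[0,1]\to K^g$. Let $x_1,\dots,x_n$ be the averages of $X$ over $n$ equal subintervals. As $n\to\infty$, the resulting step functions converge to $X$ in $L^1$. Sampling $m$ indices with and without replacement differs by at most $m^2/n$ in total variation. We can therefore fix $n\ge m$ such that, for a uniformly random permutation $\pi$,

$$\mathbb E_\pi\,\ell\Big(\frac1m\sum_{a=1}^mx_{\pi(a)}\Big)\ge U_m(Q)-\varepsilon/3.\tag{9}$$

A *block* consists of $n!$ groups indexed by permutations, so it has $N_0=g\,n!$ examples. For $a=1,\dots,n$, the *codeword* $C_a$ takes the value $x_{\pi(a)}$ on group $\pi$. Codewords have two properties.

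1. Any convex combination of at most $m$ codewords has average loss at least $U_m(Q)-\varepsilon/3$. To see this, merge repetitions and add zero weights to obtain $m$ distinct indices. The loss is a symmetric convex function of the weights, so it is smallest at equal weights, where Eq. 9 applies.

2. If $q$ is the part of an allowed call on one block, then $\min_aq(C_a)\le\mathbb E_{\xi\sim P}\,q(\xi,\dots,\xi)$. Indeed, each group's term $q_\pi$ satisfies $\frac1n\sum_aq_\pi(x_{\pi(a)})\le\mathbb E_Qq_\pi\le\mathbb E_Pq_\pi$, by Jensen's inequality and the hypothesis. Now sum over $\pi$.

**The output set.** Take $J=N/N_0$ blocks and put $b=\lfloor\delta J\rfloor$. Fix $\delta\in(0,1/2)$ so small that, for large $J$,

$$\frac{m(b+1)}J\big(\max_K\ell-\min_K\ell\big)\le\varepsilon/3.$$

Let $\mathcal D$ consist of the points of $K^N$ in which all but at most $b+1$ blocks are codewords. For a convex combination of $m$ points of $\mathcal D$, property 1 applies on all but $m(b+1)$ blocks. Its loss is therefore at least

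$$U_m(Q)-2\varepsilon/3.\tag{10}$$

Draw $\xi_1,\dots,\xi_J$ independently from $P$, and let $\mathbf Z^\circ$ have $j$th block $(\xi_j,\dots,\xi_j)$. Join $(C_1,\dots,C_1)$ to $\mathbf Z^\circ$ by a path $\Gamma$ that moves blocks $1,\dots,J$ in turn along straight segments. Set $\mathcal M=\mathcal D\cup\Gamma$.

This is a finite union of compact convex sets, so it is compact and locally connected. It is connected, since blocks can be moved one at a time. By the Hahn–Mazurkiewicz theorem, it is a continuous image of an interval.

**One call.** Fix an allowed call independently of the $\xi_j$, and let $q^j$ be its part on block $j$. Define

$$V_j=q^j(\xi_j,\dots,\xi_j)-\min_{K^{N_0}}q^j\ge0,\qquad\mu_j=\mathbb EV_j.$$

Each $V_j$ is a polynomial of degree at most two in $\xi_j$. The $L^1(P)$ and $L^\infty(P)$ norms are equivalent on this finite-dimensional space. Thus $V_j\le R\mu_j$ almost surely, for a constant $R$ depending only on $P$.

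Consider the segment of $\Gamma$ on which the first $h$ blocks have reached $\mathbf Z^\circ$ and block $h+1$ is moving. If $h\le b$, this segment lies in $\mathcal D$. Otherwise, let $S\subset\{1,\dots,h\}$ index the $b$ largest $\mu_j$, and put $\mu=\min_{j\in S}\mu_j$.

Given any point of the segment, replace each block in $S$ by a minimizer of $q^j$. Replace each other block among the first $h$ by its best codeword. The result lies in $\mathcal D$. By property 2, the sum of the $q^j$ changes by at most

$$\sum_{j\le h,\ j\notin S}\mu_j-\sum_{j\le h}V_j.\tag{11}$$

If $\mu=0$, this is nonpositive. If $\mu>0$, put $V'_j=V_j\mu/\mu_j$ for $j\in S$, and $V'_j=V_j$ for the other $j\le h$. These variables are independent, lie in $[0,R\mu]$, and satisfy $V'_j\le V_j$. Their sum has mean $b\mu+\sum_{j\le h,\,j\notin S}\mu_j$. By Hoeffding's inequality, Eq. 11 is positive with probability at most $\exp(-2b^2/(R^2J))$.

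A union bound over segments shows that the call has the same minimum on $\mathcal D$ and $\mathcal M$, except with probability at most

$$\eta=J\exp\big(-2b^2/(R^2J)\big)=e^{-\Omega(N)}.$$

**Adaptive calls.** Fix an oracle for $\mathcal D$. Let the oracle for $\mathcal M$ give the same answer whenever that answer is valid. Condition on the algorithm's randomness. Its $T$ calls when run against $\mathcal D$ do not depend on the $\xi_j$. So, with probability at least $1-T\eta$, its run against $\mathcal M$ is identical and all its answers lie in $\mathcal D$.

Hoeffding's inequality also gives $\mathcal L^*\le\mathcal L(\mathbf Z^\circ)\le\mathbb E_P\ell+\varepsilon/3$, except with probability $e^{-\Omega(N)}$. On these two events, Eq. 10 gives the claimed excess loss. For small $c$, large $N$ and $T\le e^{cN}$, the total failure probability is at most $e^{-cN}$. By averaging, some fixed $\mathbf Z^\circ$ achieves this bound. ∎

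*Proof of (ii).* Choose $Q\preceq P$ within $\varepsilon/2$ of the supremum in Eq. 5, and apply Lemma 3 with $g=1$ and accuracy $\varepsilon/2$. ∎

## C Proof of Theorem 3

Both lower bounds use label $1$ and the centered versions of the logits $(s,0,\dots,0)$, for $|s|\le B$. On this segment of $K$, the loss is

$$\ell(s)=\log\big(1+(d-1)e^{-s}\big).$$

*Proof of (i).* If $m>\hat B/x_*$, Theorem 1 gives an $m$-ensemble with arbitrarily small excess loss, using a number of calls independent of $N$. Theorem 2(ii) then forces $\Delta_m=0$. Hence $\limsup m^*/B\le1/x_*$.

For the lower bound, fix $x>x_*$ and, for large $B$, set $m=\lfloor B/x\rfloor$ and $u=\sqrt B$. Define

$$\rho(h)=\frac{\ell(u+h)-\ell(u)-h\ell'(u)}{h^2}.$$

For small $v>0$, let $P_h$ put mass $v/(v+h^2)$ at $u+h$ and the remaining mass at $u-v/h$. It has mean $u$ and variance $v$. Take $P=P_{B-u}$ and $Q=P_{-(B+u)}$. Both are supported on $[-B,B]$, and $Q\preceq P$.

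Hold $B$ fixed and let $v\to0$. Among $m$ draws from $P_h$, exactly one equals $u+h$ with probability $mv/h^2+O(v^2)$, and the average is then $u+h/m+O(v)$. If none does, the average is $u+O(v)$. Two or more do with probability $O(v^2)$. Subtracting the tangent to $\ell$ at $u$, whose expectation is $\ell(u)$, we obtain

$$U_m(P_h)=\ell(u)+\frac vm\rho(h/m)+O(v^2).$$

The same formula with $m=1$ gives $\mathbb E_P\ell$. Therefore $\Delta_m>0$ whenever

$$\rho\Big(-\frac{B+u}m\Big)>m\,\rho(B-u).\tag{12}$$

Now let $B\to\infty$. Both $\ell(s)$ and $-\ell'(s)$ are asymptotic to $(d-1)e^{-s}$ as $s\to\infty$. After multiplication by $e^u/(d-1)$, the left side of Eq. 12 tends to $\varphi(x)$ and the right side tends to $1/x$. Since

$$x\varphi(x)=\psi(x)-1>\psi(x_*)-1=1,$$

Eq. 12 holds for all large $B$. By Jensen's inequality, $U_m$ and hence $\Delta_m$ are nonincreasing in $m$. Thus $m^*>\lfloor B/x\rfloor$, and letting $x\downarrow x_*$ completes the proof. ∎

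*Proof of (ii).* Put $\alpha=\log(d-1)\ge0$. Then $\ell''(s)=1/\big(4\cosh^2((s-\alpha)/2)\big)$, so

$$\frac{\ell''(0)}{\ell''(-B)}=\frac{\cosh^2((B+\alpha)/2)}{\cosh^2(\alpha/2)}\ge\cosh^2(B/2)>m.$$

Choose $u\in(-B,0)$ with $\ell''(0)>m\ell''(u)$. Let $\zeta$ be a uniform random sign and let $\sigma>0$ be small. On a group of two examples, let $P$ be the law of $(u+\sigma\zeta,\,0)$ and $Q$ the law of $(u,\,\sigma\zeta)$.

These laws have the same mean and the same expected squared norm, so every Euclidean call has the same expectation under both. Taylor's theorem gives

$$U_m(Q)-\mathbb E_P\ell=\frac{\sigma^2}4\Big(\frac{\ell''(0)}m-\ell''(u)\Big)+o(\sigma^2),$$

which is positive for small $\sigma$. Apply Lemma 3 with $g=2$ and $\varepsilon$ equal to half this gap. ∎
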